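# Learning from Midpoints Alone: Mixup Fits the Original Data and Can Later Reverse It

Claude

*Autonomous unpublished manuscript*

## Abstract

When its mixing parameter is large, Mixup trains a network only on midpoints of pairs of examples. In experiments the network often still classifies the original examples, and learns them about as fast as standard training. Chidambaram et al. (2022) asked for an analysis of these dynamics, and Zhang et al. (2018) conjectured that more capacity makes the original training error less sensitive to such mixing. We settle both questions for wide ReLU networks in the kernel regime, with polynomially many spherical inputs and arbitrary balanced binary labels. Midpoint training memorizes the unseen examples on the same time scale as standard training. At each example, its output is the linear part of the label plus an explicit multiple of the residual. Under the square loss, this multiple changes sign as training continues. With random labels and sample size between $d$ and $d^2$, the original training error first falls to zero and then rises to **one**, although every midpoint is eventually fitted exactly. On noiseless halfspace data, under either the square or the cross-entropy loss, a linear model has vanishing error while the wide network does not. The capacity conjecture is therefore false in general.

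## 1 Introduction

Mixup (Zhang et al., 2018) trains a model on convex combinations of pairs of examples and their labels, with a mixing weight drawn from $\mathrm{Beta}(\alpha,\alpha)$. As $\alpha\to\infty$, the model sees only midpoints. In high dimension these are far from the original examples, so the objective gives no direct reason to classify those examples correctly.

Nevertheless, Zhang et al. (2018, Section 5) found that midpoint training gives very low original training error on CIFAR-10, though not on ImageNet. They conjectured that "increasing the model capacity would make training error less sensitive to large $\alpha$." Chidambaram et al. (2022, Section 2.5) observed that with $\alpha=1024$ the original training error falls at nearly the rate of standard training. They proved that generic data can be reconstructed from their midpoints. They also noted that this does not explain the observed rate, and left the training dynamics open.

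We analyze these dynamics for $n$ examples in dimension $d$, where $n$ lies between two consecutive powers $d^\ell$ and $d^{\ell+1}$. Our main contributions are as follows.

- **Rate.** Under both the square and the cross-entropy loss, midpoint training memorizes the original examples in time of order $n$, as standard training does. We give the resulting training error for every balanced label distribution. It vanishes if $\ell=0$, or if the labels are uncorrelated with the inputs.
- **Reversal.** For the square loss we determine all $2\ell+1$ stages from memorization to convergence. With random labels, the original training error switches between zero and one at the time scales $nd,nd^2,\dots,nd^\ell$.
- **Capacity.** We give a counterexample to the capacity conjecture. The data are linearly separable, and every example is at distance at least $2^{-1/2}-o(1)$ from every midpoint.

**Notations.** Limits are taken as $d\to\infty$. We write $a\ll b$ for $a/b\to0$, and "w.h.p." means with probability $1-o(1)$. The symbols $O_P,o_P$ denote orders in probability. Implicit constants may depend on the kernel and on the parameters $\ell,\delta$ below. For vectors indexed by examples or by pairs, norms and inner products are *averages* over the index set. Tensors carry the Frobenius norm.

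## 2 Related Work

**Mixup and the original training error.** Guo et al. (2019) observed that mixed points can collide with real points of another class. Chidambaram et al. (2022) made this failure rigorous on collinear data. They proved positive results for mixing distributions with full support, and for linear models on high-dimensional Gaussian data. Our counterexample involves no collisions.

The closest dynamical result is due to Chidambaram et al. (2023). They prove perfect training accuracy for Midpoint Mixup in a multi-view model. There, every example carries features of its class, and the objective includes self-pairs. We allow labels that can only be memorized, and we exclude self-pairs.

**Dynamics of Mixup.** Splitting the Mixup gradient into shared and example-specific directions appears in Zou et al. (2023). For a quadratic convolutional network, they show that example-specific noise has a growth coefficient of the same order with and without mixing. We use such a splitting at every polynomial degree. Liu et al. (2023) explain the harm of prolonged Mixup training to *test* error through label noise.

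**High-dimensional kernels.** We use the harmonic decomposition and a Gram matrix bound of Ghorbani et al. (2021). Ghosh et al. (2022) describe the stages of standard kernel gradient flow, including interpolation at times $t\gg n$. Those analyses concern independent inputs. Midpoints are dependent, and the points at which we evaluate the model are atypical for the midpoint sample. For cross-entropy, we compare the flow with a logarithmically growing ray, following Soudry et al. (2018).

## 3 Problem Setting

### 3.1 Data Model

**Definition 3.1.** Fix an integer $\ell\ge0$ and $\delta>0$, and let $d^{\ell+\delta}\le n\le d^{\ell+1-\delta}$. The examples $\zeta_i=(x_i,y_i)$ are i.i.d. The input $x$ is uniform on the unit sphere of $\mathbb R^d$, and $y\in\{\pm1\}$ satisfies $\mathbb Ey=0$. The law of $y$ given $x$ is otherwise arbitrary and may depend on $d$.

Set $w=d\,\mathbb E[yx]$ if $\ell\ge1$, and $w=0$ if $\ell=0$. Define the residual
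$$r=y-\langle w,x\rangle .$$
Then $\|w\|^2\le d$, $\mathbb Er=0$ and $\mathbb Er^2\le1$. If $\ell\ge1$, also $\mathbb E[rx]=0$.

### 3.2 Neural Network Function

We study the model $f_\theta(z)=\langle\theta,\Phi(z)\rangle$ with kernel
$$\langle\Phi(z),\Phi(z')\rangle=\|z\|\|z'\|\,\kappa(\langle\hat z,\hat z'\rangle),\qquad \hat z=z/\|z\|,\qquad \kappa(\tau)=\sum_{q\ge0}\kappa_q\tau^q .$$
The coefficients are fixed, nonnegative and sum to one. We assume that $\kappa_1>0$ and that infinitely many coefficients are positive.

Up to scaling, this covers the neural tangent kernel of a fully connected bias-free ReLU network with any positive number of hidden layers (Jacot et al., 2018; Bietti and Mairal, 2019). Indeed, that kernel is built from the two arc-cosine kernels by sums, products and compositions.

### 3.3 Training Algorithms

For $i<j$, let $m_{ij}=(x_i+x_j)/2$ and $Y_{ij}=(y_i+y_j)/2$. We use the square loss $\psi(z,y)=(z-y)^2/2$ or the cross-entropy loss $\psi(z,y)=\log(2\cosh(z/2))-yz/2$.

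**Standard training** runs gradient flow from $\theta=0$ on $n^{-1}\sum_i\psi(f_\theta(x_i),y_i)$.

**Midpoint training** runs gradient flow from $\theta=0$ on
$$\mathcal L(\theta)=\binom n2^{-1}\sum_{i<j}\psi(f_\theta(m_{ij}),Y_{ij}).$$

In both cases $f_t$ denotes the model at time $t=t(d)$. Its *original training error* is
$$\mathrm{err}_t=n^{-1}\,\#\{i:y_if_t(x_i)\le0\}.$$

## 4 Main Theory

We first record the baseline.

**Proposition 4.1.** Under either loss, standard training has $\mathrm{err}_t=o_P(1)$ for $t\gg n$. If the labels are independent of the inputs and $t\ll n$, then $n^{-1}\sum_iy_if_t(x_i)=o_P(1)$ for both standard and midpoint training.

Thus $n$ is the time scale of memorization. After this time, midpoint training passes through several stages.

**Definition 4.2.** Let $0\le k\le\ell$ and $L\in\{\ell+k,\ell+k+1\}$, with $L\le2\ell$. The time $t$ is in *stage $(k,L)$* if
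$$\max\{nd^k,d^L\}\ll t\ll\min\{nd^{k+1},d^{L+1}\}.$$
In the last stage $(\ell,2\ell)$ the upper bound is dropped, and $t=\infty$ is allowed.

Let $\Pi$ be the unique polynomial of degree at most $k$ such that
$$\sum_{q>L}\kappa_q2^{-(q+1)}\Pi(q+1)R(q+1)=\tfrac12R(0)\tag{1}$$
for all polynomials $R$ of degree at most $k$. With $s_0=2^{-1/2}$, define
$$\beta_q=s_0^{q+1}\Pi(q+1),\qquad A=A_{k,L}=\sum_{q>L}\kappa_q\beta_q .$$

**Theorem 4.3.** Consider midpoint training.

(a) Under the square loss, if $t$ is in stage $(k,L)$, then
$$\frac1n\sum_{i=1}^n\big(f_t(x_i)-\langle w,x_i\rangle-A_{k,L}\,r_i\big)^2=o_P(1).$$

(b) Under the cross-entropy loss, the same holds for $f_t/\log(t/n)$ at finite times in the first stage $(0,\ell)$.

(c) If $k$ is even, then $A_{k,L}>1$. If $k$ is odd, then $A_{k,L}<-1/2$.

**Corollary 4.4.** In the settings of Theorem 4.3(a,b),
$$\mathrm{err}_t=o_P(1)+\begin{cases}\mathbb P\big(y\langle w,x\rangle>\frac A{A-1}\big),&k\text{ even},\\[2pt] \mathbb P\big(y\langle w,x\rangle<\frac A{A-1}\big),&k\text{ odd}.\end{cases}$$
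In particular, if $w=0$, the error tends to $0$ for even $k$ and to $1$ for odd $k$.

The first stage begins as soon as $t/n\to\infty$, however slowly. Hence, when $w=0$, midpoint training fits the unseen examples on the same time scale as standard training. This case includes random labels, XOR labels, and all labels when $\ell=0$.

The fit need not last. For $\ell=1$, $w=0$ and the square loss, the stages are as follows.

| Time | Stage | Limiting original training error |
|---|---|---|
| $n\ll t\ll d^2$ | $(0,1)$ | $0$ |
| $d^2\ll t\ll nd$ | $(0,2)$ | $0$ |
| $nd\ll t\le\infty$ | $(1,2)$ | $1$ |

We next compare two capacities. The linear model, with $\kappa(\tau)=\tau$, is a subclass of the network's function class.

**Corollary 4.5.** Let $\ell\ge1$ and $y=\operatorname{sign}\langle e_1,x\rangle$. Take any loss and time covered by Theorem 4.3(a,b).

1. Midpoint training of the linear model has $\mathrm{err}_t=o_P(1)$.
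2. Standard training of the network has $\mathrm{err}_t=o_P(1)$.
3. Midpoint training of the network has $\mathrm{err}_t$ converging in probability to a positive constant. For odd $k$, this constant exceeds $0.32$.

So increasing capacity can create a sensitivity to mixing that the smaller model does not have.

**Remark 4.6.** Appendix E proves three extensions.

- For $t\ll n^2$, the conclusions for the network are unchanged if the loss averages over all $n^2$ ordered pairs, including self-pairs. Every stage begins well before time $n^2$.
- At $t=\infty$, cross-entropy with any fixed positive amount of label smoothing gives the same classifier as the square loss.
- The finite-time conclusions hold for gradient descent on sufficiently wide two-layer ReLU networks with a sufficiently small step size.

## 5 Overview of the Analysis

### 5.1 Shared and Example-Specific Components

Let $Q_q$ be the degree-$q$ Gegenbauer polynomial of the sphere, normalized by $Q_q(1)=1$. Write $\kappa=\sum_q\mu_qQ_q$ and $Q_q(\langle x,x'\rangle)=\langle\varphi_q(x),\varphi_q(x')\rangle$. We may take
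$$\Phi(z)=\|z\|\big(\sqrt{\mu_q}\,\varphi_q(\hat z)\big)_{q\ge0}.$$
Split $\theta=\theta_{\rm lo}+\theta_{\rm hi}$ into the degrees $q\le\ell$ and $q>\ell$. Let $|\theta|_*$ be the $L^2$ norm of $f_\theta$ on the sphere. Define
$$(S\theta)_{ij}=f_\theta(m_{ij}),\qquad (S_0\theta)_i=f_\theta(x_i).$$

**Lemma 5.1.** W.h.p., for all $\theta$,
$$\|S_0\theta_{\rm hi}\|+\|S\theta_{\rm hi}\|\lesssim\|\theta_{\rm hi}\|/\sqrt n,\qquad \|S_0\theta_{\rm lo}\|\asymp\|S\theta_{\rm lo}\|\asymp|\theta_{\rm lo}|_* .$$
Consequently $\|S_0\theta\|\lesssim\|S\theta\|+\|\theta\|/\sqrt n$.

Put $v_q=\sum_ir_i\varphi_q(x_i)$. Let $V(\beta)$ have blocks $\sqrt{\mu_q}\beta_qv_q$ for $q>L$, and zero blocks otherwise. We will show that the trained model is essentially the shared function $\langle w,\cdot\rangle$ plus $f_{V(\beta)}$. The latter attaches to each example $i$ a term $r_iG$, with limiting profile
$$G(s)=\sum_{q>L}\kappa_q\beta_qs^{q+1}.$$

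The midpoint $m_{ij}$ reads this profile at $s_{ij}=\|m_{ij}\|=s_0+O_P(d^{-1/2})$. The original example reads it at $s=1$. A nonzero $a$-th derivative at $s_0$ therefore costs a loss of order $d^{-a}$, which the flow starts to remove at time $nd^a$. Indeed, taking falling factorials for $R$ in (1) gives
$$G(s_0)=\tfrac12,\qquad G^{(a)}(s_0)=0\quad(1\le a\le k),\qquad G(1)=A.\tag{2}$$
Each additional flatness constraint flips the sign of the extrapolated value $G(1)$.

### 5.2 Identifying the Trained Model

Two lemmas make this picture rigorous. Fix a stage $(k,L)$ and a time $t$ in it. The first lemma says that the candidate fits the midpoints accurately enough.

**Lemma 5.2.** There is $\theta^\circ=V(\beta)+o_P(\sqrt n)$ with $\|\theta^\circ\|^2=O_P(n)$ and
$$\big\|S_0\theta^\circ-(\langle w,x_i\rangle+Ar_i)_i\big\|=o_P(1).$$
Its residual $e=S\theta^\circ-Y$ satisfies $\|e\|^2=o_P(n/t)$. In the last stage, $e=0$ w.h.p.

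The second lemma says that the candidate can be reached by time $t$.

**Lemma 5.3.** There is a vector $\nu$ indexed by pairs such that
$$S^*\nu=V(\beta)+o_P(\sqrt n),\qquad \|\nu\|^2=O_P(n^2d^k+nd^L).$$

*Proof of Theorem 4.3(a).* With $H=S^*S$, the flow satisfies
$$\theta_t-\theta^\circ=-\exp(-tH)\theta^\circ-\int_0^t\exp(-t'H)S^*e\,dt'.$$
For $\sigma>0$ we have $\sigma\exp(-t\sigma^2)\le t^{-1/2}$ and $(1-\exp(-t\sigma^2))/\sigma\le\sqrt t$. Since $\theta^\circ=S^*\nu+o_P(\sqrt n)$, the singular value decomposition gives
$$\|\theta_t-\theta^\circ\|\le\|\nu\|/\sqrt t+\sqrt t\,\|e\|+o_P(\sqrt n)=o_P(\sqrt n),$$
$$\|S(\theta_t-\theta^\circ)\|\le\|\theta^\circ\|/\sqrt t+\|e\|=o_P(1).$$
For $t=\infty$, use $e=0$ and pass to the limit. Lemma 5.1 now gives $\|S_0(\theta_t-\theta^\circ)\|=o_P(1)$, and Lemma 5.2 finishes the proof. ∎

### 5.3 Implications for Early Stopping

The midpoint loss decreases monotonically, and under the square loss it is already $o_P(1)$ in the first stage. It therefore gives no warning of a reversal. When $w=0$ and $\ell$ is odd, stopping in the first stage changes the limiting original training error from one to zero.

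## 6 Conclusion

Midpoint training memorizes the original examples on the same time scale as standard training, but it predicts their labels by extrapolation. This explains both its early success and its failures.

Our results concern the kernel regime, isotropic inputs and balanced binary labels. They do not cover the boundaries between stages, or unsmoothed cross-entropy after the first stage. They refute the capacity conjecture as a general principle, and leave open whether it holds on particular image datasets.

## Appendix A: Preliminaries

For independent examples $\zeta,\zeta'$, write
$$\tau=\langle x,x'\rangle,\qquad m=\tfrac12(x+x'),\qquad s=\|m\|=\sqrt{(1+\tau)/2},\qquad u=m/s .$$
Then $\langle u,x\rangle=s$. By rotation invariance, $u$ is uniform and independent of $s$. Also $\tau$ is independent of $\zeta$, and $\mathbb E|\tau|^a\lesssim d^{-a/2}$.

### A.1 Spherical harmonics

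We use the following standard facts (Atkinson and Han, 2012).

Let $\mathcal H_q$ be the space of traceless symmetric $q$-tensors. Its dimension $N_q$ is nondecreasing in $q$, and $N_q\asymp d^q$ for fixed $q$. The unit vector $\varphi_q(x)\in\mathcal H_q$ satisfies
$$\langle T,\varphi_q(x)\rangle=\gamma_qT(x^q),\qquad \mathbb E[\varphi_q\varphi_{q'}^\top]=\mathbf 1_{q=q'}I/N_q,$$
where $x^q=x^{\otimes q}$ and $\gamma_q\to1$ for fixed $q$.

The spaces $\mathcal H_q$ are inequivalent, absolutely irreducible representations of $O(d)$. The vectors of $\mathcal H_q$ fixed by the stabilizer of $x$ are the multiples of $\varphi_q(x)$. A kernel $F(\langle x,x'\rangle)$ acts on degree-$q$ harmonics with eigenvalue $\mathbb E[F(\tau)Q_q(\tau)]$.

Further, $\tau^p=\sum_{q\le p}c_{pq}Q_q(\tau)$, where $c_{pq}\ge0$, $\sum_qc_{pq}=1$ and $c_{pp}\to1$. Hence $Q_q(\tau)\to\tau^q$ coefficientwise. Since $\mu_q\ge c_{qq}\kappa_q$ and both sequences sum to one,
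$$\sum_q|\mu_q-\kappa_q|\to0.\tag{3}$$

Laplace's formula reads $Q_q(z)=\mathbb E(z+\mathrm i\sqrt{1-z^2}\,\xi)^q$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. For fixed $a$ it gives
$$\mathbb E\,Q_a(\tau)^4\lesssim d^{-2a},\qquad \sup_q\sup_{z\in[0.6,0.8]}|Q_q^{(a)}(z)|=O(1).\tag{4}$$
The first bound uses $|Q_a(z)|\le\mathbb E(|z|+|\xi|)^a$. For the second, the derivative is at most a constant times
$$\mathbb E\,q^a\big(1-0.36(1-\xi^2)\big)^{(q-a)/2}\lesssim\mathbb E(1-\xi^2)^{-a}=O(1).$$

For fixed $q$ and $T\in\mathcal H_q$, every slice of $T$ is traceless. So $T(x^a,x'^{\,q-a})$ is harmonic of degree $a$ in $x$ and of degree $q-a$ in $x'$, and
$$\mathbb E\|T(x^a,\cdot)\|^2\asymp d^{-a}\|T\|^2,\qquad \mathbb E\,T(x^a,x'^{\,q-a})^2\asymp d^{-q}\|T\|^2.\tag{5}$$
Moreover,
$$s\,T(u^q)=s^{1-q}2^{-q}\sum_{a=0}^q\binom qaT(x^a,x'^{\,q-a}).\tag{6}$$
Replacing $s^{1-q}$ by $s_0^{1-q}$ in (6) causes the error $T(u^q)(s-s_0^{1-q}s^q)$. Its $L^2$ norm is $o(d^{-q/2})\|T\|$, by independence of $s$ and $u$.

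Finally, $\|\mathbb E[r\varphi_q]\|^2\le1/N_q$. So for large $d$ and all $q>\ell$,
$$\mathbb E\|v_q\|^2\le n+n^2/N_q\le2n.\tag{7}$$
The same bound holds for a sum over any fixed subset of the examples.

### A.2 Proof of Lemma 5.1

Let $W_q=(Q_q(\langle x_i,x_j\rangle))_{i,j}$. Ghorbani et al. (2021, Proposition 3) show that $\mathbb E\|W_q-I\|_{\rm op}\to0$ for fixed $q$ whenever $n\le d^{q-\delta}$. For $q\ge2\ell+2$, we have $\mathbb E\|W_q-I\|_F^2\le n^2/N_{2\ell+2}\to0$. Thus
$$\sup_{q>\ell}\mathbb E\|W_q-I\|_{\rm op}\to0,\tag{8}$$
which bounds $S_0\theta_{\rm hi}$.

Partition all pairs into at most $n$ matchings of size $\lfloor n/2\rfloor$. Within each matching, the directions $u_{ij}$ are i.i.d. uniform. Apply (8) to each matching, use $s_{ij}\le1$, and average. This bounds $S\theta_{\rm hi}$.

An orthonormal basis of the harmonics of degree at most $\ell$ has pointwise sum of squares $\sum_{q\le\ell}N_q=O(nd^{-\delta})$. By the matrix Chernoff inequality (Tropp, 2012), its empirical Gram matrix lies between $I/2$ and $2I$, except with probability $\exp(-d^{\Omega(1)})$. This holds on the examples and on each matching. A union bound, together with $\min s_{ij}\ge1/2$ w.h.p., proves the low-degree claim. ∎

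### A.3 Averaging over a partner

**Lemma A.1.** Let $J$ be a bounded function of three variables that is smooth near the origin, with bounds independent of $d$. Let $F,F'\in L^2(\zeta)$ be orthogonal to the polynomials in $x$ of degree less than $a$ and less than $b$, respectively. Then for every unit vector $x_0$,
$$\big|\mathbb E\,F(\zeta)F'(\zeta')J(\langle x_0,x\rangle,\langle x_0,x'\rangle,\tau)\big|\lesssim d^{-(a+b)/2}\|F\|_2\|F'\|_2 .$$
In particular,
$$\big\|\mathbb E\,F(\zeta)\Phi((x+x_0)/2)\big\|^2\lesssim d^{-a}\|F\|_2^2.\tag{9}$$

*Proof.* Expand $J$ at the origin in monomials of degree less than $a+b$. The remainder has $L^2$ norm $O(d^{-(a+b)/2})$, so Cauchy–Schwarz bounds its contribution. Each monomial contributes an inner product of two tensors $\mathbb E[Fx^p]$ and $\mathbb E[F'x^{p'}]$, each contracted with copies of $x_0$. We have
$$\|\mathbb E[Fx^p]\|^2=\sum_{q\ge a}c_{pq}\|\mathbb E[F\varphi_q]\|^2\le\|F\|_2^2/N_a,$$
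and similarly for $F'$.

For (9), let $J$ be the kernel between $(x+x_0)/2$ and $(x'+x_0)/2$. It is smooth near the origin because $\kappa$ is analytic at $1/2$. ∎

For a function $g(\zeta,\zeta')$, define
$$U[g]=\frac1{n-1}\sum_{i\ne j}g(\zeta_i,\zeta_j)\Phi(m_{ij}).$$
Then $U[g]=S^*\nu$ with $\nu_{ij}=\frac n2\big(g(\zeta_i,\zeta_j)+g(\zeta_j,\zeta_i)\big)$. Let $\Xi_1(\zeta)=\mathbb E_{\zeta'}[g\Phi(m)]$ and $\Xi_2(\zeta')=\mathbb E_\zeta[g\Phi(m)]$. The Hoeffding decomposition gives
$$\mathbb E\Big\|U[g]-\sum_i\Xi_1(\zeta_i)\Big\|^2\le n\,\mathbb E\|\Xi_2\|^2+4\,\mathbb Eg^2.\tag{10}$$

## Appendix B: Fitting the Midpoints

### B.1 Exact interpolation

**Lemma B.1.** Fix an integer $c\ge0$ and a function $h$ that is smooth near $s_0$. W.h.p. both of the following hold.

(a) Every vector $e$ indexed by pairs equals $S\theta$ for some $\theta$ with $\|\theta\|^2\lesssim\sum_{i<j}e_{ij}^2$.

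(b) For any $c$-tensors $T_1,\dots,T_n$, the vector $h(s_{ij})\big(T_i(u_{ij}^c)+T_j(u_{ij}^c)\big)$ equals $S\theta$ for some $\theta$ with $\|\theta\|^2\lesssim\sum_i\|T_i\|^2$.

*Proof.* W.h.p. $|\langle x_i,x_j\rangle|\le\varepsilon:=d^{-1/3}$ for all $i\ne j$. Let $M=12(\ell+1)$, so that $\varepsilon^M\le n^{-4}$. If $\kappa_p>0$, the function $\|z\|T(\hat z^p)$ is realized with parameter norm at most $\|T\|/\sqrt{\kappa_p}$, since the other terms of the kernel are positive semidefinite.

(a) Fix $p\ge2M$ with $\kappa_p>0$. The unit tensors $x_i^M\otimes x_j^{p-M}$, $i<j$, have pairwise inner products $O(n^{-4})$. The corresponding function equals $s_{ij}^{p+1}\asymp1$ at $m_{ij}$, and is $O(n^{-4})$ at every other midpoint. So the Gram matrix is bounded and the evaluation matrix has a bounded inverse.

(b) Fix $M$ distinct exponents $p\ge M$ with $\kappa_{p+c}>0$. By the Vandermonde determinant, some linear combination $g$ of these powers satisfies $sg(s)-h(s)=O(|s-s_0|^M)$. Consider
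$$z\mapsto\|z\|\sum_ig(\langle\hat z,x_i\rangle)\,T_i(\hat z^c).$$
Its squared norm is $O(\sum_i\|T_i\|^2)$, because the tensors $x_i^p\otimes T_i$ have pairwise cosines $O(n^{-4})$. At each midpoint it differs from the required value by $O(n^{-4}\sum_i\|T_i\|)$. Remove this difference using (a). ∎

### B.2 Proof of Lemma 5.2

By (3) and (4), the derivatives of $s\sum_{q>L}\mu_q\beta_qQ_q(s)$ at $s_0$ converge to those of $G$. Choose $k+1$ degrees $q>L$ with $\kappa_q>0$. By the Vandermonde determinant, we can change these $\beta_q$ by $o(1)$ so that
$$G^\circ(s)=s\sum_{q>L}\mu_q\beta_q^\circ Q_q(s)$$
satisfies the conditions at $s_0$ in (2) exactly. Then $|G^\circ(s)-\frac12|\lesssim|s-s_0|^{k+1}$ on $[0,1]$.

Let $\theta^\circ$ be $V(\beta^\circ)$ plus the degree-one parameter representing $\langle w,\cdot\rangle$. The latter has squared norm $\|w\|^2/\mu_1=o(n)$. By (7), $\theta^\circ=V(\beta)+o_P(\sqrt n)$ and $\|\theta^\circ\|^2=O_P(n)$. By (3) and (8),
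$$S_0V(\beta^\circ)=\sum_{q>L}\mu_q\beta^\circ_qW_q\,(r_i)_i=(Ar_i)_i+o_P(1).$$

Let $v_q^{(i)}$ and $v_q^{(ij)}$ denote $v_q$ with the indicated examples omitted. The residual is
$$e_{ij}=(r_i+r_j)\big(G^\circ(s_{ij})-\tfrac12\big)+\sum_{q>L}\mu_q\beta_q^\circ\,s_{ij}\langle v_q^{(ij)},\varphi_q(u_{ij})\rangle.\tag{11}$$
The first term has second moment $O(d^{-(k+1)})$. Since $u_{ij}$ is uniform and independent of the $v_q^{(ij)}$, the sum has second moment $O(n/d^{L+1})$ by (7). Before the last stage, both bounds are $o(n/t)$, which finishes the proof in that case.

**The last stage.** Here $k=\ell$ and $L=2\ell$. Apart from the term $q=2\ell+1$, the residual (11) has second moment $O(d^{-(\ell+1)})$. By (6), that term is a bounded linear combination of
$$s_{ij}^{1-q}\Big[v_q^{(ij)}(x_i^a,x_j^{q-a})+v_q^{(ij)}(x_j^a,x_i^{q-a})\Big],\qquad \ell+1\le a\le q .$$
The prefactor is bounded w.h.p. Replace $v_q^{(ij)}$ by $v_q^{(i)}$ in the first summand and by $v_q^{(j)}$ in the second. By (5), the change in the bracket has second moment $O(d^{-a})=O(d^{-(\ell+1)})$.

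Put $T_i=v_q^{(i)}(x_i^a,\cdot)$. By (5) and (7),
$$\mathbb E\sum_i\|T_i\|^2\lesssim n^2d^{-a}=o(n).$$
Substitute $x_j=2s_{ij}u_{ij}-x_i$ into $T_i(x_j^{q-a})$, and symmetrically into $T_j(x_i^{q-a})$. This produces finitely many terms of the form in Lemma B.1(b). Their tensors are contractions of $T_i$ with copies of $x_i$, so they have no larger norm. We can therefore cancel these terms exactly with a parameter of squared norm $o_P(n)$.

Lemma B.1(a) cancels everything that remains, with squared norm $O_P(n^2d^{-(\ell+1)})=o_P(n)$. The total correction changes $S\theta^\circ$ by $-e=o_P(1)$. By Lemma 5.1, it changes $S_0\theta^\circ$ by $o_P(1)$. ∎

## Appendix C: Proof of Lemma 5.3

We first produce the required profile, and then cancel all degrees up to $L$.

### C.1 Producing the profile

Write $\Pi(\xi)=\sum_{a\le k}\omega_a\binom{\xi/2}{a}$, and let $g_a(\zeta,\zeta')=r(\zeta)N_aQ_a(\tau)$. Let $h_a$ be the projection of $g_a$, in the variable $\zeta$, onto polynomials in $x$ of degree at most $a$:
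$$h_a(x,x')=\sum_{b\le a}N_aN_b\,\mathbb E_{\zeta''}\big[r''\,Q_b(\langle x'',x\rangle)\,Q_a(\langle x'',x'\rangle)\big].$$

We have $\mathbb Eg_a^2\le N_a$. By (4) and Cauchy–Schwarz, the eigenvalues of the kernel $Q_aQ_b$ on nonconstant harmonics are $O(d^{-(a+b+1)/2})$. Since $\mathbb Er=0$,
$$\mathbb Eh_a^2=\sum_{b\le a}N_aN_b\,\mathbb E[rr'Q_a(\tau)Q_b(\tau)]\lesssim d^{a-1/2}.\tag{12}$$

Set $g=\sum_a\omega_a(g_a-h_a)$. Then $\mathbb Eg^2=O(d^k)=o(n)$, and the weights defining $U[g]$ have squared norm $O_P(n^2d^k)$. The function $g_a-h_a$ is orthogonal in $\zeta$ to all degrees up to $a$, so (9) gives $\mathbb E\|\Xi_2\|^2=O(1/d)$. By (10),
$$U[g]=\sum_i\Xi_1(\zeta_i)+o_P(\sqrt n).$$

*Contribution of the $g_a$.* We have $\mathbb E[\varphi_q(u)\mid x,\tau]=Q_q(s)\varphi_q(x)$. So these terms contribute $\sqrt{\mu_q}\tilde\beta_qv_q$ in every degree $q\ge0$, where
$$\tilde\beta_q=\sum_a\omega_aN_a\,\mathbb E[Q_a(\tau)\,sQ_q(s)].$$
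Expand $sQ_q(s)$ in powers of $\tau$ through order $a$. The polynomial $Q_a$ annihilates the lower powers, and $N_a\mathbb E[Q_a\tau^a]=c_{aa}\to1$. By (4), the remainder contributes $O(d^{-1/2})$, uniformly in $q$. Hence the $\tilde\beta_q$ are uniformly bounded.

For fixed $q$, the coefficient of $\tau^a$ tends to that of $s_0^{q+1}(1+\tau)^{(q+1)/2}$. Therefore $\tilde\beta_q\to\beta_q$. By (3) and (7), $V(\tilde\beta)=V(\beta)+o_P(\sqrt n)$.

*Contribution of the $h_a$.* The function $h_a$ is harmonic of degree $a$ in $x'$. By (9) and (12), its contribution to $\Xi_1$ has second moment $o(1)$. Up to $o_P(\sqrt n)$, we may therefore replace its sum over the examples by its mean $n\,\mathbb E[h_a\Phi(m)]$.

To evaluate this mean, use rotation equivariance:
$$N_aN_b\,\mathbb E\big[Q_b(\langle x_0,x\rangle)Q_a(\langle x_0,x'\rangle)\,s\varphi_q(u)\big]=\lambda\,\varphi_q(x_0),$$
with $\lambda$ independent of $x_0$. The left side is a polynomial in $x_0$ of degree at most $a+b\le2k\le L$. So $\lambda=0$ for $q>L$. For $q\le L$, take the inner product with $\varphi_q(x_0)$ and apply Lemma A.1 to $J=sQ_q(\langle x_0,u\rangle)$. This gives $\lambda=O(1)$.

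Altogether, with bounded deterministic $\lambda_q$,
$$U[g]=V(\beta)+(\sqrt{\mu_q}\,T_q)_{q\le L}+o_P(\sqrt n),\qquad T_q=\sum_i\big(\tilde\beta_qr_i\varphi_q(x_i)-\lambda_q\mathbb E[r\varphi_q]\big).\tag{13}$$

### C.2 Cancelling the degrees $q\le L$

Split the sample into two halves, and let $T$ be the part of $T_q$ coming from one half. If $q\le\min\{1,L\}$, then $\mathbb E[r\varphi_q]=0$. Thus
$$\mathbb E\|T\|^2\lesssim n+\mathbf 1_{q\ge2}\,n^2d^{-q}.$$

Let $a=\lfloor q/2\rfloor$ and $b=\lceil q/2\rceil$. Since $q\le2\ell$, we have $b\le\ell$. Set $\chi(x,x')=T(x^a,x'^{\,b})$. By Schur's lemma, $\mathbb E_{x,x'}[\chi\Phi(m)]$ equals $\sigma_q\sqrt{\mu_q}\,T$ in degree $q$ and vanishes in all other degrees. By (5) and (6),
$$\sigma_q\|T\|^2=\gamma_q\,\mathbb E_{x,x'}[\chi\,sT(u^q)]\asymp d^{-q}\|T\|^2 .$$

Now average $\sigma_q^{-1}\chi(x_i,x_j)\Phi(m_{ij})$ over ordered pairs from the *other* half. Conditionally on $T$, the mean is exactly $\sqrt{\mu_q}\,T$. By (9) and (10), the variance is at most a constant times
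$$d^q\|T\|^2\big(d^{-a}/n+1/n^2\big)\lesssim d^b\|T\|^2/n .$$
Its expectation is $O(d^b+\mathbf 1_{q\ge2}\,nd^{-a})=o(n)$.

The weights of this average have expected squared norm $O(d^q\,\mathbb E\|T\|^2)=O(nd^L+n^2)$. Subtracting these averages from (13), for both halves and all $q\le L$, proves the lemma. ∎

## Appendix D: Cross-Entropy Training

In this appendix $(k,L)=(0,\ell)$. Then $\Pi=\omega_0>0$ is constant, and $g=\omega_0r$ in (13). Call a pair with $y\ne y'$ a *cross pair*.

### D.1 Cross pairs control the low degrees

**Lemma D.1.** There is $c>0$ such that the following hold for large $d$.

(a) If $\theta$ is supported in degrees $2,\dots,\ell$, then for every integrable $F$,
$$\mathbb E\,\mathbf 1_{y\ne y'}\,|f_\theta(m)-F(\zeta)-F(\zeta')|\ge c|\theta|_* .$$

(b) W.h.p., $\|\mathbf 1_{Y=0}\,S\theta\|_1\ge c|\theta|_*$ for all $\theta=\theta_{\rm lo}$.

*Proof.* Carbery and Wright (2001) prove that a nonzero polynomial $P$ of degree at most $\ell$, where $\ell\ge1$, in Gaussian variables satisfies $\mathbb P(|P|\le\varepsilon\|P\|_2)\lesssim\varepsilon^{1/\ell}$. Hence $\mathbb E[\mathbf 1_\Omega|P|]\gtrsim\|P\|_2$ whenever $\mathbb P(\Omega)\ge1/16$. This consequence is trivial for $\ell=0$.

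Write each input as the direction of an $N(0,I/d)$ vector. In (6), replace $s^{1-q}$ by $s_0^{1-q}$ and replace the inputs by these Gaussian vectors. Their lengths are independent of their directions and tend to one in every moment. So, for low-degree $\theta$, the variable $f_\theta(m)$ is within $o(|\theta|_*)$ in $L^2$ of a Gaussian polynomial of degree at most $\ell$.

Taking $\Omega=\{y\ne y'\}$ proves the population version of (b). Symmetrization and contraction on each matching bound the expected uniform deviation over $|\theta|_*\le1$ by $O(\sqrt{d^\ell/n})$. This proves (b).

For (a), consider
$$f_\theta(m_{13})-f_\theta(m_{14})-f_\theta(m_{23})+f_\theta(m_{24}).$$
This alternating sum annihilates $F(\zeta)+F(\zeta')$. The terms with $0<a<q$ in (6) survive, and they are mutually orthogonal once $s^{1-q}$ is replaced by $s_0^{1-q}$. By (5), the sum has $L^2$ norm $\gtrsim|\theta|_*$. Apply the same lower bound with $\Omega=\{y_1=y_2=1,\ y_3=y_4=-1\}$, and then use the triangle inequality. ∎

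**Lemma D.2.** For every $\eta>0$ there is a constant $B\ge4$ such that, w.h.p., some vector $\nu$ indexed by pairs satisfies
$$\|\nu\|_\infty\le B,\qquad Y_{ij}\nu_{ij}\ge0,\qquad \|nS^*\nu-\theta^\circ\|\le\eta\sqrt n .$$

*Proof.* Let $\bar r=\mathbb E[yr]=\mathbb Er^2\ge0$ and $\tilde r=r-\bar ry$, so that $\mathbb E[\tilde r\mid y]=0$. Define
$$\nu^0=\tfrac{\omega_0}2\big[r+r'-yy'(\tilde r+\tilde r')\big].$$
When $y=y'$, this equals $\omega_0\bar ry$, which has the required sign.

By Lemma D.1(a) and the Hahn–Banach theorem, there is a uniformly bounded symmetric function $\nu^1$, supported on cross pairs, with two properties. First, $\mathbb E[\nu^1\mid\zeta]=0$. Second, $\bar\nu=\nu^0+\nu^1$ is orthogonal to $f_\theta(m)$ for $\theta$ in degrees $2,\dots,\ell$.

In degree zero, $\mathbb E[\bar\nu s]=\mathbb E[\bar\nu(s-s_0)]=o(1)$. If $\ell\ge1$, then in degree one $\mathbb E[\bar\nu m]=\frac{\omega_0}2\mathbb E[rx]=0$. A second-moment bound on each matching now gives
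$$\sup_{\theta=\theta_{\rm lo},\ |\theta|_*\le1}|\langle\bar\nu,S\theta\rangle|=o(1)+O_P\big(\sqrt{d^\ell/n}\big)=o_P(1).\tag{14}$$

The function $\bar\nu-\frac{\omega_0}2(r+r')$ has mean zero in each variable. By (9) and (10), its image under $U$ has variance $O(n/d+1)$. The high-degree part of its mean has squared norm $O(n^2/N_{\ell+1})=o(n)$. Thus (13) gives
$$(nS^*\bar\nu)_{\rm hi}=V(\beta)+o_P(\sqrt n).$$

The fourth moment of $\bar\nu$ is bounded. So clipping $\bar\nu$ at a large constant changes it by at most $\eta$ in empirical norm, w.h.p. After clipping, the supremum in (14) is $O(\eta)$.

By Lemma D.1(b) and Hahn–Banach, we can cancel this functional exactly by adding a vector of sup norm $O(\eta)$ supported on cross pairs. By Lemma 5.1, these two changes move $(nS^*\nu)_{\rm hi}$ by $O(\eta\sqrt n)$. Since $\theta^\circ=V(\beta)+o_P(\sqrt n)$, rescaling $\eta$ finishes the proof. ∎

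### D.2 Proof of Theorem 4.3(b)

Subtract $\log2$ from the loss on cross pairs, so that $\psi(z,0)=\log\cosh(z/2)$. Take $\eta,B,\nu$ from Lemma D.2, and set
$$\rho(t)=\log(2B+t/n),\qquad D(t)=\|\theta_t-\rho(t)\theta^\circ\|.$$

Each loss is nonnegative and $\frac14$-smooth, so $\psi(z+z',Y)\le2\psi(z,Y)+z'^2/4$. Therefore
$$\mathcal L(\rho\theta^\circ)\le2\exp(-\rho)+\rho^2\|e\|^2/4 .$$

We claim that for each pair and each real $z$,
$$-\psi(z,Y)-\exp(-\rho)\,\nu\,(z-\rho Y)\le\exp(-\rho)\,B\log B.\tag{15}$$
Put $a=B\exp(-\rho)\le1/2$. If $Y=0$, use
$$\psi(z,0)\ge2a\,\psi(z,0)\ge a(|z|-2\log2).$$
If $Y=1$ and $z\ge\rho$, the left side of (15) is nonpositive. If $Y=1$ and $z<\rho$, concavity gives
$$\psi(z,1)\ge a\log\big(1+\exp(\rho-z)/B\big)\ge a(\rho-z-\log B).$$
The case $Y=-1$ is symmetric, so (15) holds.

By convexity,
$$\tfrac12(D^2)'\le\mathcal L(\rho\theta^\circ)-\mathcal L(\theta_t)-\rho'\langle\theta^\circ,\theta_t-\rho\theta^\circ\rangle .$$
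Replace the first argument of the inner product by $nS^*\nu$, and note that $n\rho'=\exp(-\rho)$. Then (15) yields
$$\tfrac12(D^2)'\le(2+B\log B)\,n\rho'+\rho^2\|e\|^2/4+Bn\rho\rho'\|e\|+\eta\sqrt n\,\rho'D .$$

Integrate over $[0,t]$, and let $\bar D$ be the maximum of $D$ there. We have $D(0)^2=O_P(n)$, $t\|e\|^2=o_P(n)$ and $\rho=\rho(t)\to\infty$. Hence
$$\bar D^2\le o_P(n\rho^2)+2\eta\sqrt n\,\rho\bar D .$$
Since $\eta$ is arbitrary and $\rho/\log(t/n)\to1$, the vector $\Delta=\theta_t/\log(t/n)-\theta^\circ$ has norm $o_P(\sqrt n)$.

The loss never exceeds its initial value, and $|z|\le2\psi(z,0)+2\log2$. So $\|\mathbf 1_{Y=0}S\theta_t\|_1=O(1)$, which gives $\|\mathbf 1_{Y=0}S\Delta\|_1=o_P(1)$. By Lemma 5.1, $S\Delta_{\rm hi}=o_P(1)$. Lemma D.1(b) then gives $|\Delta_{\rm lo}|_*=o_P(1)$. Thus $S_0\Delta=o_P(1)$, and Lemma 5.2 finishes the proof. ∎

## Appendix E: Remaining Proofs

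### E.1 Proof of Theorem 4.3(c)

Let $F(\xi)=2^{\xi/2}$. Let $P$ be its least-squares approximation of degree at most $k$, with weights $\kappa_q2^{-(q+1)}$ at the points $\xi=q+1$, $q>L$. By (1), $A=P(0)/2$.

For $k=0$, this makes $A$ a weighted average of $2^{(q-1)/2}$ over infinitely many $q\ge1$. Hence $A>1$.

Let $k\ge1$. The function $F-P$ has finitely many zeros and is orthogonal to all polynomials of degree at most $k$. It therefore changes sign at $k+1$ points $\xi_0,\dots,\xi_k\ge L+2\ge2k+2$. Newton's interpolation formula gives
$$2A=P(0)=1+(-1)^kD,\qquad D=F[0,\xi_0,\dots,\xi_k]\prod_i\xi_i .$$

The divided difference is $1/(k+1)!$ times the mean of $F^{(k+1)}$ at a uniformly random convex combination of the nodes. Put $c=(k+1)/(k+2)\ge2/3$. Jensen's inequality and $(k+1)!\le((k+2)/2)^{k+1}$ give
$$D\ge\frac{((k+1)\log2)^{k+1}}{(k+1)!}\,2^{c(k+1)}\ge\big(2c\,2^c\log2\big)^{k+1}\ge1.46^{\,k+1}>2 .$$
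Both claims follow. ∎

### E.2 Proof of Proposition 4.1

Gradient flow from zero on a convex objective $\mathcal L$ satisfies, for every $\theta$,
$$\mathcal L(\theta_t)\le\mathcal L(\theta)+\|\theta\|^2/(2t).\tag{16}$$
Fix $q>\ell$ with $\kappa_q>0$, and let $\theta=\mu_q^{-1/2}\sum_iy_i\varphi_q(x_i)$ in degree $q$. By (8), $S_0\theta=(y_i)_i+o_P(1)$ and $\|\theta\|^2=O_P(n)$. Apply (16) to $\theta$ for the square loss, and to arbitrarily large fixed multiples of $\theta$ for cross-entropy. The standard training loss tends to zero, and so does the error.

For every flow considered, $\|\theta_t\|^2\le t\int_0^t\|\dot\theta\|^2\le t\mathcal L(0)$. For independent labels, $\mathbb E\|n^{-1}\sum_iy_i\Phi(x_i)\|^2=1/n$. So $n^{-1}\sum_iy_if_t(x_i)=O_P(\sqrt{t/n})$. ∎

### E.3 Proofs of the corollaries

*Corollary 4.4.* The limiting margin is $A+(1-A)y\langle w,x\rangle$. It vanishes when $y\langle w,x\rangle$ equals the fixed positive number $A/(A-1)$. A coordinate of $\sqrt d\,x$ converges to a standard Gaussian in Kolmogorov distance. So the probability that $|\langle w,x\rangle|$ is within $\varepsilon$ of this number is $O(\varepsilon)+o(1)$, uniformly in $w$. Theorem 4.3 and the law of large numbers give the claim. ∎

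*Corollary 4.5.* Part 2 is Proposition 4.1. For part 3, $y\langle w,x\rangle$ converges in law to $\sqrt{2/\pi}\,|Z|$, where $Z$ is standard Gaussian. Both probabilities in Corollary 4.4 therefore have positive limits. For odd $k$ we have $A/(A-1)>1/3$, and $\mathbb P(\sqrt{2/\pi}\,|Z|<1/3)>0.32$.

For part 1, write the linear model as $\sqrt d\,\langle v,z\rangle$. Since $n\gg d$, its empirical loss concentrates uniformly on bounded sets of $v$. This follows on each matching from symmetrization and contraction, and from covariance concentration for the square loss. The limit is $\Lambda(v_1,\|v_\perp\|)$, where
$$\Lambda(a,b)=\mathbb E\,\psi\Big(a\tfrac{Z+Z'}2+b\tfrac{Z''}{\sqrt2},\ \tfrac{\operatorname{sign}Z+\operatorname{sign}Z'}2\Big)$$
for independent standard Gaussians $Z,Z',Z''$.

The function $\Lambda$ is strictly convex, coercive and even in $b$, and $\partial_a\Lambda(0,0)<0$. Its unique minimizer is thus $(a_*,0)$ with $a_*>0$. By (16) and convexity, $\|v_t-a_*e_1\|=o_P(1)$ for $t\gg d$. Lemma 5.1 transfers this to the original examples, so the error vanishes. ∎

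### E.4 Proof of Remark 4.6

*Self-pairs.* The objective becomes $(1-1/n)\mathcal L$ plus $1/n$ times the standard loss. Extend each $\nu$ by zero on self-pairs, rescaling it by $1+o(1)$. The squared residual of $\theta^\circ$ grows by $O_P(1/n)$, which is $o_P(n/t)$ for $t\ll n^2$. Both proofs then apply unchanged.

*Label smoothing.* Replace $Y$ by $\gamma Y$ with $0<\gamma<1$. Since $Y\in\{0,\pm1\}$, the optimal logit is $2\operatorname{artanh}(\gamma)\,Y$. By Lemma B.1(a), $S$ is onto w.h.p. The flow stays in the range of $S^*$, so it converges to the minimum-norm interpolant of these logits. This is a positive multiple of the square-loss limit.

*Finite width.* Take $f(z)=W^{-1/2}\sum_{h\le W}a_h\max\{\langle w_h,z\rangle,0\}$ with standard Gaussian initialization. Pair the neurons with equal $w_h$ and opposite $a_h$, so that $f=0$ initially. Fix the sample, the step size and the number of steps.

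By induction over the steps, the outputs stay bounded and neuron $h$ moves by $O_P(W^{-1/2})(|a_h|+\|w_h\|)$. So only a vanishing fraction of the neurons change an activation on the finitely many relevant inputs. By the law of large numbers, the outputs converge to kernel gradient descent as $W\to\infty$. This converges to the flow as the step size tends to zero. For each $d$, choose the step size and width to make both errors negligible. ∎

## References

- K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.
- A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels. NeurIPS, 2019.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.
- M. Chidambaram, X. Wang, Y. Hu, C. Wu and R. Ge. Towards understanding the data dependency of Mixup-style training. ICLR, 2022. arXiv:2110.07647.
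- M. Chidambaram, X. Wang, C. Wu and R. Ge. Provably learning diverse features in multi-view data with Midpoint Mixup. ICML, 2023. arXiv:2210.13512.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.
- N. Ghosh, S. Mei and B. Yu. The three stages of learning dynamics in high-dimensional kernel methods. ICLR, 2022. arXiv:2111.07167.
- H. Guo, Y. Mao and R. Zhang. MixUp as locally linear out-of-manifold regularization. AAAI, 2019. arXiv:1809.02499.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
- Z. Liu, Z. Wang, H. Guo and Y. Mao. Over-training with Mixup may hurt generalization. ICLR, 2023. arXiv:2303.01475.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
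- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- H. Zhang, M. Cisse, Y. Dauphin and D. Lopez-Paz. mixup: Beyond empirical risk minimization. ICLR, 2018. arXiv:1710.09412.
- D. Zou, Y. Cao, Y. Li and Q. Gu. The benefits of Mixup for feature learning. ICML, 2023. arXiv:2303.08433.
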